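# The Convergence of Types for the AWGN Channel: A Sharp Cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the discrete-time AWGN channel with a unit power constraint on each codeword, we fix a rate $R$ that is at least the critical rate and differs from the capacity. We consider codes within $\epsilon_n$ of the optimal error or correct-decoding exponent, where $\epsilon_n\to0$ and $n\epsilon_n\ge4\ln n$. The type of the transmitted codeword is shown to have a nearly Gaussian characteristic function up to the frequency $(1-o(1))\sqrt{\ln(1/\epsilon_n)/\kappa}$, where $\kappa$ is an explicit function of $R$ alone. Its Kolmogorov distance from the Gaussian distribution is at most $(1+o(1))\sqrt{\pi\kappa/(2\ln(1/\epsilon_n))}$. Both statements hold with probability tending to one, conditioned on correct decoding above the capacity. A single construction shows that neither constant can be improved. For rates of at least half a bit, we also find the asymptotically largest step of a lattice alphabet that supports such codes.

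## I. Introduction

We study the empirical distributions, or types, of the codewords in nearly optimal codes for the additive white Gaussian noise (AWGN) channel. Consider first a single input $X\sim P$ with $\mathbb E[X^2]\le1$, and noise of variance $\sigma^2$. The usual derivation of the capacity $C=\frac12\ln(1+1/\sigma^2)$ gives

$$C-I(X;Y)\;\ge\;D\big(p_Y\,\|\,\mathcal N(0,1+\sigma^2)\big),\tag{1}$$

with equality if $\mathbb E[X^2]=1$. A nearly optimal input therefore has a nearly Gaussian output.

Tridenski and Somekh-Baruch [1] found a similar divergence in their derivations of Shannon's sphere-packing exponent [2] and of the correct-decoding exponent given by Oohama [3]. They concluded that these exponents can be attained only if the types converge to the Gaussian distribution in characteristic function (CF) and in cumulative distribution function (CDF). Their conclusion carries no rate of convergence. Here we determine how far it can be strengthened.

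The answer is governed by

$$\kappa\;\triangleq\;\frac{a}{a^2+1}\,\ln\frac{a+1}{a-1},\qquad a\triangleq\sqrt{2e^{2R}-1},\qquad T(\epsilon)\triangleq\sqrt{\frac{\ln(1/\epsilon)}{\kappa}}.\tag{2}$$

Let $R\ne C$ be at least the critical rate, and let the loss in the exponent be $\epsilon=\epsilon_n\to0$, with $n\epsilon_n\ge4\ln n$. Then the CF of a typical type is nearly Gaussian at all frequencies below $(1-o(1))T(\epsilon)$. Above the capacity, "typical" refers to correctly decoded codewords. On the other hand, there are codes with this loss in which the CF of every type tends to $-1$ at a frequency $(1+o(1))T(\epsilon)$. Correspondingly, the largest possible deviation of the CDF of a typical type is asymptotic to $\sqrt{\pi/2}\,/\,T(\epsilon)$.

The closest earlier results concern the capacity. Polyanskiy and Verdú [4] show weak convergence of the averaged input distribution of capacity-achieving codes. Calmon, Polyanskiy and Wu [5, Lemma 5] prove that a standardized input within $\epsilon$ of the capacity has Kolmogorov distance at most

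$$\big(24\sqrt2\,\pi^{-3/2}\sigma+o(1)\big)\big/\sqrt{\ln(1/\epsilon)}$$

from the Gaussian distribution. This logarithmic order is familiar from Sapogov's stability estimate for Cramér's theorem [6]. We show that the best constant is $\sqrt{\pi\kappa/2}$, evaluated at $R=C$. It is smaller by a factor exceeding $48/\pi^2$ for every $\sigma$, and for large $\sigma$ it grows as $\sqrt{\ln\sigma}$ instead of $\sigma$. Direct Fourier deconvolution controls the CF only up to $\sqrt{\ln(1/\epsilon)}/\sigma$. We reach the higher frequency $T(\epsilon)$ by using the positivity of $P$.

Several ingredients are borrowed. The test channel is that of [1]. The changes of measure follow Arimoto [7] and the refined converses discussed in [8]. The passage from CF to CDF uses Beurling's extremal function [9]. Gauss quadrature was used as a channel input by Wu and Verdú [10], and rescaled, reweighted Gauss–Hermite rules appear, with a different scale, in [11]. Sampling the Gaussian density on a lattice is standard; see [12].

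The paper makes two contributions. The first is the sharp rate of convergence of types, in CF and in CDF, for both exponents and for the capacity. The second concerns lattice alphabets, which in [1] have step $n^{-\alpha}$ and serve to classify codewords. We ask how coarse the lattice may be if the codewords actually lie on it. For $R\ge\frac12\ln2$, under the conditions above, the largest step is asymptotic to $2\pi e^{-R}/\sqrt{\ln(1/\epsilon)}$. At lower rates we determine it only within a factor of ten, which suffices to show that this formula fails for small $R$.

Sections II and III contain the setting and the definitions, and Section IV the main results. The supporting lemmas occupy the rest of the paper. Section V passes from codes to output statistics, Section VI from these statistics to the CF and CDF, and Section VII gives the constructions.

### Notation

Logarithms are natural. The standard Gaussian density, CDF and measure are $\phi$, $\Phi$ and $\Gamma$. A distribution $P$ has CF $\widehat P$ and CDF $F_P$, and $d_K(P)\triangleq\sup_x|F_P(x)-\Phi(x)|$. A superscript $n$ on a density denotes the product density. The positive constants $c$, $K$, and those implicit in $O(\cdot)$, may change from line to line. They depend only on $R$, $\sigma$, and a parameter $\eta$ when one is present.

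## II. Communication system

The channel adds independent $\mathcal N(0,\sigma^2)$ noise to each input. The power constraint is normalized to one, which is only a choice of units. A code consists of $M=\lfloor e^{nR}\rfloor$ codewords $\mathbf x(m)\in\mathbb R^n$ with $\|\mathbf x(m)\|^2\le n$, and of disjoint measurable decision regions $\mathcal D_m$. The message $J$ is uniform and $\widehat J$ is the decision. The type $P_m$ is the empirical distribution of the $n$ letters of $\mathbf x(m)$.

The rate $R>0$ is fixed. We write $E(R)$ for the sphere-packing exponent if $R<C$, and for the correct-decoding exponent if $R>C$. We also fix a sequence satisfying

$$\epsilon_n\to0,\qquad n\epsilon_n\ge4\ln n,\tag{3}$$

and put $L_n\triangleq\ln(1/\epsilon_n)$, $T_n\triangleq T(\epsilon_n)$ and $\zeta_n\triangleq\epsilon_nL_n$. A code is called *$\epsilon_n$-good* if

$$\Pr\{\widehat J\ne J\}\le e^{-n(E(R)-\epsilon_n)}\quad(R<C),\qquad\quad\Pr\{\widehat J=J\}\ge e^{-n(E(R)+\epsilon_n)}\quad(R>C).$$

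The symbol $\Pr^*$ means $\Pr$ if $R<C$, and $\Pr\{\,\cdot\mid\widehat J=J\}$ if $R>C$. We condition because, above the capacity, half of the codewords can be made arbitrary at the cost of a factor of two.

## III. Definitions

With $a$ as in (2), let

$$\tau\triangleq e^{2R}=\frac{a^2+1}{2},\qquad r\triangleq\sqrt{1-1/\tau},\qquad\theta\triangleq\frac{a-1}{a+1},\qquad\beta\triangleq\sqrt{\tau/a}>1,\qquad\gamma\triangleq\sqrt{a/2}.$$

Then

$$\kappa=\frac{\ln(1/\theta)}{2\beta^2},\qquad\quad e^{-2R}<\kappa<\ln(1/r^2).\tag{4}$$

With $z=1/a$, the inequalities read $z^2<z\operatorname{artanh}z<(1+z^2)\operatorname{artanh}z^2$, and they follow by comparing power series. Also $\kappa\sim\frac12\ln(1/R)$ as $R\to0$.

The *test channel* $v(\cdot|x)$ is the density of $\mathcal N(rx,1/\tau)$. It maps the input $\phi$ to the output $\phi$, with mutual information $R$. For a finite positive measure $P$ we write

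$$p(y)\triangleq\int v(y|x)\,dP(x),\qquad\quad\chi^2(P)\triangleq\int\frac{(p-\phi)^2}{\phi}\,dy.$$

Let $1+\rho$ be the positive root $s$ of

$$\sigma^2\tau(\tau-1)s^2=(\tau-1)s+1.$$

The parameter $\rho$ decreases with $R$ and vanishes at $R=C$. It equals $1$ at the critical rate $R_{cr}$. We let the receiver multiply its observations by $b\triangleq1/(\sigma^2(1+\rho)\tau r)$. From now on, the true channel $w(\cdot|x)$ is thus the density of $\mathcal N(bx,b^2\sigma^2)$.

**Lemma 1 (Test channel [1]).** *There are constants $c_0$, $c_1$, with $c_1$ of the same sign as $\rho$, such that*

$$w(y|x)=v(y|x)^{1+\rho}\,\phi(y)^{-\rho}\,e^{-c_0-c_1x^2},\qquad E(R)=D(v\|w|\phi)=c_0+c_1-\rho R.\tag{5}$$

*Proof:* By the choice of $\rho$ and $b$, the terms in $y^2$ and $xy$ cancel in $(1+\rho)\ln v-\rho\ln\phi-\ln w$. The coefficient of $x^2$ is $c_1=\rho s(\tau-1)/(2(\tau-1)s+2)$. The equality $E(R)=D(v\|w|\phi)$ is the parametric representation of the two exponents [1, Prop. 1], after rescaling the output. The last equality follows by averaging the logarithm of the first identity over $\phi(x)v(y|x)$. $\square$

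Let $h_k$ be the orthonormal Hermite polynomials in $L^2(\Gamma)$. Let $\psi_k$ be the orthonormal Hermite functions in $L^2(\mathbb R)$, so that $\psi_k/\phi$ is a polynomial of degree $k$. We use the following classical facts [13], [14]:

$$|\psi_k|\le1,\qquad|h_k(x)|\le e^{x^2/4},\qquad xh_k=\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1},\qquad\int h_k(y)v(y|x)\,dy=r^kh_k(x),\tag{6}$$

and Mehler's formula, for $0<z<1$:

$$\sum_{k\ge0}z^k\psi_k(\xi)\psi_k(\xi')=\frac1{\sqrt{\pi(1-z^2)}}\exp\Big\{\frac{4z\xi\xi'-(1+z^2)(\xi^2+\xi'^2)}{2(1-z^2)}\Big\}.\tag{7}$$

Define

$$e_k(P)\triangleq\int\frac{\psi_k(\beta x)}{\phi(x)}\,dP(x)-\int\psi_k(\beta x)\,dx.$$

The first integrand is bounded, because $\beta>1$.

**Lemma 2 (Hermite expansions).** *There are functions $g_k$ and constants $K_1,K_2>0$ such that*

$$\mathbb E_\phi[g_k^2]\le1,\qquad|g_k|\le\theta^{-k/2},\qquad\int g_k\,(p-\phi)\,dy=K_1\theta^{k/2}e_k(P).\tag{8}$$

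*If $P$ has bounded support, then*

$$\chi^2(P)\;=\;K_2\sum_{k\ge0}\theta^ke_k^2(P)\;=\;\sum_{k\ge0}r^{2k}\Big(\int h_k\,d(P-\Gamma)\Big)^2.\tag{9}$$

*Proof:* By (7) with $z=\sqrt\theta$,

$$\frac{\phi(x)v(y|x)}{\sqrt{\phi(y)}}\;\propto\;\exp\Big\{-\frac\tau2x^2+\tau rxy-\frac{a^2}4y^2\Big\}\;\propto\;\sum_k\theta^{k/2}\psi_k(\beta x)\psi_k(\gamma y).$$

Take $g_k(y)=c\,\psi_k(\gamma y)/\sqrt{\phi(y)}$. By orthogonality, $\int g_k(y)v(y|x)\,dy=K_1\theta^{k/2}\psi_k(\beta x)/\phi(x)$, which gives the identity in (8).

Next, (7) with $z=\theta$ and $\xi=\xi'=\gamma y$ gives $\theta^k\psi_k^2(\gamma y)\le Ke^{-y^2/2}$. Also $\mathbb E_\phi[g_k^2]=c^2/\gamma$. Hence both bounds in (8) hold for a small constant $c$.

The equalities (9) are Parseval's identity for $(p-\phi)/\sqrt\phi$ in the bases $\sqrt\gamma\,\psi_k(\gamma y)$ and $h_k\sqrt\phi$. $\square$

Finally, let $A\triangleq\max\{1,\,1/(1+\rho)\}$. For $0<\zeta<1$, let $\mathcal G(\zeta)$ be the set of distributions $P$ with $\mathbb E_P[X^2]\le1$ such that

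$$\big|\mathbb E_p[g_k]-\mathbb E_\phi[g_k]\big|\le8A\sqrt\zeta\qquad\text{for all }k\text{ with }\theta^k\ge\zeta.\tag{10}$$

## IV. Main results

We give three theorems and a proposition. The first theorem rests on Lemma 4 of Section V and on Lemmas 5 and 6 of Section VI.

**Theorem 1 (Convergence of types).** *Let $R\ne C$ and assume (3). For all large $n$, every $\epsilon_n$-good code satisfies*

$$\Pr{}^*\{P_J\notin\mathcal G(\zeta_n)\}\le e^{-n\epsilon_n}.$$

*For each $\eta\in(0,1)$ there is $c>0$ such that, for all large $n$ and all $P\in\mathcal G(\zeta_n)$,*

$$\big|\widehat P(t)-e^{-t^2/2}\big|\le\epsilon_n^{\,c},\qquad|t|\le(1-\eta)T_n.\tag{11}$$

*Moreover, uniformly in $P\in\mathcal G(\zeta_n)$ and $x\in\mathbb R$,*

$$|F_P(x)-\Phi(x)|\le\frac{\pi}{T_n}\big(\phi(x)+o(1)\big),\qquad\text{and hence}\qquad d_K(P)\le(1+o(1))\sqrt{\frac{\pi\kappa}{2L_n}}.\tag{12}$$

*Proof:* If $\theta^k\ge\zeta_n$, then by (8) the function $g=\sqrt{\zeta_n}\,g_k$ satisfies the conditions of Lemma 4. There are $O(L_n)$ such indices $k$. The union bound gives

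$$\Pr{}^*\{P_J\notin\mathcal G(\zeta_n)\}\le O(L_n)\,e^{-cn\epsilon_nL_n}\le e^{-n\epsilon_n}.$$

Since $\ln(1/\zeta_n)\sim L_n$, the bounds (11) and (12) follow from Lemmas 5 and 6. $\square$

The other two theorems use the constructions of Section VII.

**Theorem 2 (Tightness).** *Let $R\ge R_{cr}$, $R\ne C$, and assume (3). For all large $n$ there are $\epsilon_n$-good codes and frequencies $t_n=(1+o(1))T_n$ such that, uniformly over all messages $m$,*

$$\widehat P_m(t_n)\to-1,\qquad\quad d_K(P_m)\ge(1-o(1))\sqrt{\frac{\pi\kappa}{2L_n}}.\tag{13}$$

*Proof:* In Lemma 9, choose an even $\ell\sim L_n/(2\ln(1/\theta))$ for which $\chi^2(P^{(\ell)})\le\epsilon_n/8$. By Lemma 7 there is an $\epsilon_n$-good code whose letters lie in the support of $P^{(\ell)}$. Each of its types has second moment at most one, and therefore satisfies (21). By (4), the frequency $t_n=2\beta\sqrt{\ell+1/2}$ is asymptotic to $T_n$. $\square$

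*Remark:* If $\epsilon_n=K\ln(n)/n$ with $K\ge4$, so that a polynomial factor is allowed in the probability, the sharp distance is $\sqrt{\pi\kappa/(2\ln n)}$. The estimates (11)–(13) also hold for the quantized types of [1]. Indeed, rounding to $n^{-\alpha}\mathbb Z$ moves each letter by at most $n^{-\alpha}\le\epsilon_n^\alpha$. Theorem 1 remains true below $R_{cr}$, but we do not claim that good codes exist there.

Call a sequence of steps $\Delta_n>0$ *admissible* if, for all large $n$, some $\epsilon_n$-good code has all its letters in $\Delta_n\mathbb Z$.

**Theorem 3 (Coarsest lattice).** *Let $R\ge R_{cr}$, $R\ne C$, assume (3), and put*

$$\Delta^*\triangleq\limsup_{n\to\infty}\frac{\Delta_n\sqrt{L_n}}{2\pi}.$$

1. *If $\Delta^*<\max\{e^{-R},\sqrt\kappa/10\}$, the sequence is admissible.*
2. *If the sequence is admissible, then $\Delta^*\le\sqrt\kappa$.*
3. *If the sequence is admissible and $R\ge\frac12\ln2$, then $\Delta^*\le e^{-R}$.*

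*Proof:* Let $\Omega=2\pi/\Delta_n$. Under the condition of part 1, one of the two distributions of Lemma 10 has $\chi^2\le\epsilon_n/8$ for all large $n$. Then Lemma 7 supplies the code.

The CF of a type on $\Delta_n\mathbb Z$ equals $1$ at every multiple of $\Omega$. If $\Omega\le(1-\eta)T_n$ and $n$ is large, some multiple lies in $[1,(1-\eta)T_n]$. This contradicts (11) and proves part 2. In particular, $\Omega\to\infty$ for every admissible sequence.

For part 3, let $S=\tau-1\ge1$, and take

$$t_1=\Omega/\tau-1,\qquad t_2=\Omega-t_1=S\Omega/\tau+1\ge t_1+2.$$

Observe that $\mathbb E_p[\cos(tY/r)]=e^{-t^2/(2S)}\operatorname{Re}\widehat P(t)$. Apply Lemma 4 to the two functions $\sqrt{\zeta_n}\cos(t_iy/r)$. It shows that some codeword has a type $P$ with

$$\big|\operatorname{Re}\widehat P(t_i)-e^{-t_i^2/2}\big|\le8A\sqrt{\zeta_n}\,e^{t_i^2/(2S)},\qquad i=1,2.$$

On the lattice we have $\cos(t_1x)=\cos(t_2x)$. Therefore

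$$\tfrac12e^{-t_1^2/2}\;\le\;e^{-t_1^2/2}-e^{-t_2^2/2}\;\le\;16A\sqrt{\zeta_n}\,e^{t_2^2/(2S)}.$$

Since $t_1^2+t_2^2/S=\Omega^2/\tau+1+1/S$, we obtain $\Omega^2/\tau\ge\ln(1/\zeta_n)-O(1)=(1-o(1))L_n$. $\square$

*Remark:* From half a bit upward, the threshold for $\Delta^*$ is exactly $e^{-R}$. By (4) this is strictly below $\sqrt\kappa$, although the alphabet of Theorem 2 has the spacing $2\pi\sqrt{\kappa/L_n}\,(1+o(1))$ near the origin. So that alphabet cannot be replaced by a lattice with the same spacing. As $R\to0$ we have $\kappa\to\infty$, and part 1 shows that the threshold is then larger than $e^{-R}$. Its exact value below half a bit remains open.

**Proposition 1 (Capacity).** *Fix $\sigma$ and take $R=C$ in (2). As $\epsilon\to0$,*

$$\sup\big\{d_K(P):\ \mathbb E_P[X^2]\le1,\ I(X;Y)\ge C-\epsilon\big\}=(1+o(1))\sqrt{\frac{\pi\kappa}{2\ln(1/\epsilon)}}.$$

*All these inputs satisfy (11) with $\epsilon$, $T(\epsilon)$ in place of $\epsilon_n$, $T_n$. Some of them have $\widehat P(t)\to-1$ at a frequency $t\sim T(\epsilon)$.*

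*Proof:* Here $\rho=0$ and $w=v$. By (1), $D(p\|\phi)\le\epsilon$. Then $P\in\mathcal G(\epsilon)$ by (8) and Lemma 4, and Lemmas 5 and 6 apply. Conversely, $P^{(\ell)}$ of Lemma 9 has $C-I(X;Y)=D(p\|\phi)\le\chi^2(P^{(\ell)})$. Choose $\ell$ as in Theorem 2. $\square$

## V. Converse lemma

Condition (3) leaves too little room for a union bound over all types. We therefore sort the codewords by one statistic at a time. First we need an estimate for

$$\imath(\mathbf x,\mathbf y)\triangleq\ln\frac{v^n(\mathbf y|\mathbf x)}{\phi^n(\mathbf y)}.$$

**Lemma 3 (Information density).** *Let $\|\mathbf x\|^2\le n$ and $\mathbf Y\sim v^n(\cdot|\mathbf x)$. The mean of $\imath=\imath(\mathbf x,\mathbf Y)$ is $\bar\imath=nR-r^2(n-\|\mathbf x\|^2)/2$. For large $n$ and $|z|\le cn$,*

$$\Pr\{0\le\imath-\bar\imath-z\le1\}\ge c\,n^{-1/2}e^{-Kz^2/n}.$$

*Proof:* Write $\mathbf Y=r\mathbf x+\mathbf Z/\sqrt\tau$ with $\mathbf Z$ standard Gaussian, and rotate $\mathbf x$ onto the first axis. Then

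$$\imath=nR-\frac{r^2}2\big(\|\mathbf Z\|^2-\|\mathbf x\|^2\big)+\frac r{\sqrt\tau}\|\mathbf x\|Z_1,$$

which gives the mean. Condition on a value of $Z_1$ in $[-1,1]$. The event then requires $\sum_{k\ge2}Z_k^2$ to lie in an interval of length $2/r^2$, within $O(\sqrt n+|z|)$ of $n$. By Stirling's formula, the chi-square density with $n-1$ degrees of freedom at the point $n+s$ is at least $cn^{-1/2}e^{-Ks^2/n}$ for $|s|\le n/2$. $\square$

**Lemma 4 (Output statistics).** *Let $g$ be measurable, with $|g|\le1$ and $\mathbb E_\phi[g^2]\le\zeta$. Say that $P$ fails $g$ if $|\mathbb E_p[g]-\mathbb E_\phi[g]|>8A\zeta$.*

1. *If $D(p\|\phi)\le\zeta$, then $P$ does not fail $g$.*
2. *Let $R\ne C$, assume (3), and take $\zeta=\zeta_n$. There are $c>0$ and $n_0$, independent of $g$, such that every $\epsilon_n$-good code with $n>n_0$ satisfies $\Pr^*\{P_J\text{ fails }g\}\le e^{-cn\zeta_n}$.*

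*Proof:* For a function $u$ with $|u|\le1/(2A)$, define

$$\Lambda_u(P)\triangleq\mathbb E_p[u-Au^2]-\mathbb E_\phi[u+u^2].$$

Suppose that $\Lambda_u(P)\le\zeta$ for the three functions $u=g^2/(2A)$ and $u=\pm g/(2A)$. For the first, $u-Au^2\ge u/2$ and $u+u^2\le2u$, so that $\mathbb E_p[g^2]\le8A\zeta$. The other two then give

$$\frac{|\mathbb E_p[g]-\mathbb E_\phi[g]|}{2A}\le\zeta+2\zeta+\frac{\zeta}{4},$$

and $P$ does not fail $g$. It thus suffices to consider the event $\Lambda_u>\zeta$ for a fixed $u$.

Let $z_u=\mathbb E_\phi[e^u]$ and $q=\phi e^u/z_u$. We repeatedly use

$$\ln\mathbb E[e^U]\le\mathbb E[U+U^2],\qquad|U|\le1.\tag{14}$$

Part 1 follows from $D(p\|\phi)\ge\mathbb E_p[u]-\ln z_u\ge\Lambda_u(P)$. For part 2, let $\mathcal B=\{m:\Lambda_u(P_m)>\zeta\}$, fix $m\in\mathcal B$, and write $\mathbf x=\mathbf x(m)$.

*The case $R>C$.* Put $\lambda=-\rho\in(0,1)$, so that $A=1/(1-\lambda)$. Then

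$$\begin{aligned}
e^{n(c_0+c_1)}\,w^n(\mathcal D_m|\mathbf x)&\overset{a}{\le}z_u^{n\lambda}\int_{\mathcal D_m}(v^n)^{1-\lambda}(q^n)^{\lambda}\,e^{-\lambda\sum_ku(y_k)}\,d\mathbf y\\
&\overset{b}{\le}z_u^{n\lambda}\,q^n(\mathcal D_m)^\lambda\prod_{k=1}^n\Big(\int v(y|x_k)e^{-\lambda Au(y)}dy\Big)^{1-\lambda}\\
&\overset{c}{\le}q^n(\mathcal D_m)^\lambda\,e^{-n\lambda\Lambda_u(P_m)},
\end{aligned}$$

where (a) follows by (5), $c_1<0$ and the power constraint; (b) is Hölder's inequality; and (c) follows by (14).

The regions are disjoint, so concavity gives $\frac1M\sum_mq^n(\mathcal D_m)^\lambda\le M^{-\lambda}\le2e^{-n\lambda R}$. Hence

$$\Pr\{\widehat J=J,\ J\in\mathcal B\}\le2e^{-n(E(R)+\lambda\zeta)},\qquad\Pr{}^*\{J\in\mathcal B\}\le2e^{n\epsilon_n-n\lambda\zeta}.$$

*The case $R<C$.* Here $\rho>0$ and $A=1$. Define

$$G=\{\mathbf y:0\le\imath-\bar\imath-n\zeta/4\le1\},\qquad H=\{\mathbf y:q^n(\mathbf y)<e^{n\zeta/2}\phi^n(\mathbf y)\}.$$

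By Markov's inequality and (14),

$$v^n(H|\mathbf x)\le e^{n\zeta/2-n\Lambda_u(P_m)}\le e^{-n\zeta/2}.$$

Since $\zeta_n\to0$ and $n\zeta_n/\ln n\to\infty$, Lemma 3 gives $v^n(G\setminus H\,|\,\mathbf x)\ge e^{-o(n\zeta)}$, uniformly in $m$ and $u$.

On $G\setminus H$ we have $v^n/q^n\le e^{nR+1-n\zeta/4}$. Next, (5) gives

$$\ln\frac{v^n}{w^n}=D\big(v^n(\cdot|\mathbf x)\,\|\,w^n(\cdot|\mathbf x)\big)-\rho(\imath-\bar\imath).$$

This divergence between Gaussian densities is a nondecreasing affine function of $\|\mathbf x\|^2$, and it equals $nE(R)$ at $\|\mathbf x\|^2=n$. Thus $v^n/w^n\le e^{nE(R)-\rho n\zeta/4}$ on $G$. Splitting $G\setminus H$ according to $\mathcal D_m$, we obtain

$$e^{-o(n\zeta)}\le e^{nR+1-n\zeta/4}\,q^n(\mathcal D_m)+e^{nE(R)-\rho n\zeta/4}\,w^n(\mathcal D_m^c|\mathbf x).$$

Summing over $m\in\mathcal B$ and dividing by $M$ yields

$$\Pr\{J\in\mathcal B\}\le e^{o(n\zeta)}\big(2e^{1-n\zeta/4}+e^{n\epsilon_n-\rho n\zeta/4}\big).$$

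In both cases the claim follows from $\epsilon_n=o(\zeta_n)$. $\square$

## VI. Characteristic function and CDF

The next lemma is the main step. After a change of weight, (10) says that $P$ integrates polynomials of high degree almost as the Gaussian distribution does. We write the exponential in the CF as a square and approximate its root by a polynomial. The approximation error is itself dominated by polynomials, so it is small under $P$ as well.

**Lemma 5 (Cutoff).** *For each $\eta\in(0,1)$ there is $c>0$ such that, for all small $\zeta$ and all $P\in\mathcal G(\zeta)$,*

$$\big|\widehat P(t)-e^{-t^2/2}\big|\le\zeta^c,\qquad|t|\le(1-\eta)T(\zeta).$$

*Proof:* Let

$$N=\Big\lfloor\frac{(1-\eta)\ln(1/\zeta)}{2\ln(1/\theta)}\Big\rfloor,\qquad\omega=\frac t{2\beta}.$$

By (4), $\omega^2\le(1-\eta)(N+1)$. By (8) and (10), $|e_k(P)|\le K\zeta^{\eta/2}$ for $k\le2N$. It suffices to bound the difference of the CFs by $O(e^{-cN})$.

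Put $d=(1-\beta^{-2})/4\in(0,\frac14)$, and define a positive measure $\mu$ by

$$\int f\,d\mu\triangleq\mathbb E_P\Big[f(\beta X)\,\frac{\beta\phi(\beta X)}{\phi(X)}\Big].$$

If $P=\Gamma$, then $\mu=\Gamma$. The weight equals $\beta e^{-2d\xi^2}$ at $\xi=\beta X$. Therefore

$$\int e^{2d\xi^2}d\mu=\int e^{2d\xi^2}d\Gamma=\beta,\qquad\beta\big(\widehat P(t)-e^{-t^2/2}\big)=\int\big(e^{d\xi^2}e^{i\omega\xi}\big)^2\,d(\mu-\Gamma).\tag{15}$$

Below, $\|\cdot\|$ is the norm of $L^2(\Gamma)$.

*Polynomials.* Let $f_1,f_2$ be complex polynomials of degree at most $N$. Then $f_1f_2\phi=\sum_{k\le2N}\alpha_k\psi_k$. By (6), $|\alpha_k|\le\int|f_1f_2|\,d\Gamma\le\|f_1\|\|f_2\|$. Consequently

$$\Big|\int f_1f_2\,d(\mu-\Gamma)\Big|=\beta\,\Big|\sum_{k\le2N}\alpha_ke_k(P)\Big|\le Ke^{-cN}\|f_1\|\|f_2\|.\tag{16}$$

*The factor $e^{d\xi^2}$.* Choose $\eta'\in(0,1)$ with $\eta'\ln(e/\eta')\le\eta^2/32$. Let $j=\lfloor\eta'N\rfloor$ and

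$$\Pi(\xi)=\sum_{l\le j}\frac{(d\xi^2)^l}{l!},\qquad\text{so that}\quad0\le\Pi\le e^{d\xi^2}.$$

Since $\|\xi^{2l}\|^2=(4l-1)!!\le16^l(l!)^2$, we have $\|e^{d\xi^2}-\Pi\|\le\sum_{l>j}(4d)^l=O(e^{-cN})$. Hence the nonnegative function $e^{2d\xi^2}-\Pi^2$ has $\Gamma$-integral $O(e^{-cN})$. Its $\mu$-integral is also $O(e^{-cN})$, by the first part of (15) and by (16) with $f_1=f_2=\Pi$. It follows that

$$\beta\big(\widehat P(t)-e^{-t^2/2}\big)=\int\big(\Pi e^{i\omega\xi}\big)^2\,d(\mu-\Gamma)+O(e^{-cN}).\tag{17}$$

Let $\ell=N-2j$. By the recurrence in (6), $\|\xi f\|\le2\sqrt N\|f\|$ whenever $\deg f<N$. For $k\le\ell$ this gives

$$\|\Pi h_k\|\le\sum_{l\le j}\frac{N^l}{l!}\le\Big(\frac{eN}j\Big)^j\le e^{\eta^2N/32}.\tag{18}$$

*The factor $e^{i\omega\xi}$.* Consider its truncated Hermite expansion

$$U_\omega=\sum_{k<\ell}b_k(\omega)h_k,\qquad b_k(\omega)=e^{-\omega^2/2}\frac{(i\omega)^k}{\sqrt{k!}}.$$

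The coefficients satisfy $b_k'=i\sqrt k\,b_{k-1}+i\sqrt{k+1}\,b_{k+1}$. Together with the recurrence in (6), this gives

$$\partial_\omega U_\omega-i\xi U_\omega=i\sqrt\ell\,\big(b_\ell h_{\ell-1}-b_{\ell-1}h_\ell\big),\qquad U_0=1.\tag{19}$$

For $|\omega'|\le|\omega|$, the number $|b_k(\omega')|^2$ is the probability of the value $k$ under a Poisson law with mean $\omega'^2\le(1-\eta)(N+1)$. For $k\in\{\ell-1,\ell\}$ and large $N$ we have $(1-\eta/2)(N+1)\le k\le N$. The Chernoff bound then gives

$$|b_k(\omega')|^2\le e^{-(k-\omega'^2)^2/(2k)}\le e^{-\eta^2N/8}.$$

Multiplying (19) by $e^{-i\omega\xi}$ and integrating in $\omega$, we obtain, for every real $\xi$,

$$\big|U_\omega(\xi)-e^{i\omega\xi}\big|\le N e^{-\eta^2N/16}\big(|h_{\ell-1}(\xi)|+|h_\ell(\xi)|\big).\tag{20}$$

*Conclusion.* By (18) and (20), the function $\Pi U_\omega-\Pi e^{i\omega\xi}$ has norm $O(Ne^{-\eta^2N/32})$ in $L^2(\Gamma)$. The same holds in $L^2(\mu)$, because (16) applies to the polynomials $\Pi h_{\ell-1}$ and $\Pi h_\ell$. By (15), $\Pi e^{i\omega\xi}$ has norm at most $\sqrt\beta$ in both spaces.

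We may therefore replace $\Pi e^{i\omega\xi}$ by $\Pi U_\omega$ in (17), at a cost of $O(e^{-cN})$. The polynomial $\Pi U_\omega$ has degree less than $N$ and bounded norm, so (16) completes the proof. $\square$

**Lemma 6 (CF to CDF).** *As $\zeta\to0$, uniformly in $P\in\mathcal G(\zeta)$ and $x\in\mathbb R$,*

$$|F_P(x)-\Phi(x)|\le\frac{\pi}{T(\zeta)}\big(\phi(x)+o(1)\big).$$

*Proof:* Beurling's function $B$ [9] is entire and satisfies $B\ge\operatorname{sgn}$ on $\mathbb R$ and $\int(B-\operatorname{sgn})=1$. Its derivative is integrable, and $\int B'(z)e^{itz}dz=0$ for $|t|\ge2\pi$.

Fix $\eta$, put $\Omega=(1-\eta)T(\zeta)$, and let $f(z)=\frac12\big(1+B(\Omega z/2\pi)\big)$. This function dominates the indicator of $[0,\infty)$. Hence

$$F_P(x)\le\mathbb E_P[f(x-X)]=\mathbb E_\phi[f(x-X)]+\big(f'*(F_P-\Phi)\big)(x).$$

The first term on the right equals

$$\Phi(x)+\frac\pi\Omega\int(B-\operatorname{sgn})(z)\,\phi(x-2\pi z/\Omega)\,dz=\Phi(x)+\frac\pi\Omega\big(\phi(x)+o(1)\big).$$

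Here $o(1)$ is uniform in $x$, because $\phi$ is bounded and uniformly continuous. By Fourier inversion, the second term is at most

$$K\int_{-\Omega}^\Omega\frac{|\widehat P(t)-e^{-t^2/2}|}{|t|}\,dt\;\overset{a}{\le}\;K\int_{-\Omega}^\Omega\frac{\min\{2|t|,\zeta^c\}}{|t|}\,dt\;=\;o(1/\Omega),$$

where (a) follows by $\mathbb E_P|X|\le1$ and Lemma 5. The same argument for $-X$ gives the lower bound on $F_P$. Since $\eta$ is arbitrary, the lemma follows. $\square$

## VII. Distribution to code

The next lemma reduces the construction of good codes to that of inputs with small $\chi^2$.

**Lemma 7 (Random coding).** *Let $R\ge R_{cr}$, $R\ne C$, and assume (3). For each $n$, let $P$ be a finitely supported distribution with $\mathbb E_P[X^2]=1$ and $\chi^2=\chi^2(P)\le\epsilon_n/8$. Then, for all large $n$, there is an $\epsilon_n$-good code with all its letters in the support of $P$.*

*Proof:* By (9), the first six moments of $P$ converge to the Gaussian ones. Apply the Berry–Esseen theorem to $\sum_kX_k^2$. For a large constant $K$, it shows that the shell $n-K\le\|\mathbf x\|^2\le n$ has $P^n$-probability at least $n^{-1/2}$.

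Following Gallager [15, Ch. 7], draw the codewords independently from the law $Q$ obtained by conditioning $P^n$ on this shell. Then $Q\le\sqrt n\,P^n$, and on the shell

$$w^n=e^{-n(c_0+c_1)+O(1)}\,(v^n)^{1+\rho}(\phi^n)^{-\rho}.$$

*The case $R<C$.* Here $0<\rho\le1$. By [15, Thm. 5.6.1], the average error probability is at most

$$M^\rho\int\Big(\mathbb E_Q\big[w^n(\mathbf y|\mathbf X)^{\frac1{1+\rho}}\big]\Big)^{1+\rho}d\mathbf y\;\le\;Kn\,e^{-nE(R)}\Big(\int p^{1+\rho}\phi^{-\rho}\,dy\Big)^n\;\le\;Kn\,e^{-nE(R)+n\chi^2}.$$

The last step uses Jensen's inequality and $\mathbb E_p[p/\phi]=1+\chi^2$.

*The case $R>C$.* Let $G(\mathbf x)=\{\mathbf y:|\imath(\mathbf x,\mathbf y)-nR|\le1\}$. For $\mathbf x$ in the shell, Lemma 3 gives $v^n(G(\mathbf x)|\mathbf x)\ge cn^{-1/2}$. On $G(\mathbf x)$ we have $w^n\ge ce^{-nE(R)}v^n$.

Let $H=\{\mathbf y:p^n(\mathbf y)>n^2e^{n\chi^2}\phi^n(\mathbf y)\}$. Markov's inequality gives $p^n(H)\le n^{-2}$, and hence $\mathbb E_Q[v^n(H|\mathbf X)]\le n^{-3/2}$. Over the true channel, therefore,

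$$\Pr\{\mathbf Y\in G(\mathbf x(J))\setminus H\}\ge c\,n^{-1/2}e^{-nE(R)}.$$

Let the decoder choose uniformly among the messages $m$ with $\mathbf Y\in G(\mathbf x(m))$. For $\mathbf y\notin H$, the expected number of wrong candidates is at most

$$Me^{1-nR}\,\frac{\mathbb E_Q[v^n(\mathbf y|\mathbf X)]}{\phi^n(\mathbf y)}\le e\,n^{5/2}e^{n\chi^2}.$$

By Jensen's inequality for $z\mapsto1/(1+z)$, the average probability of correct decoding is at least $cn^{-3}e^{-nE(R)-n\chi^2}$. Deterministic maximum-likelihood decoding does at least as well.

In both cases some code is $\epsilon_n$-good, because $n\epsilon_n-n\chi^2\ge\frac72\ln n$. $\square$

**Lemma 8 (Normalization).** *Let $\widetilde P$ be a finite positive measure on $[-x_0,x_0]$, where $x_0\ge1$, with $\chi^2(\widetilde P)\le\delta^2$. If $x_0^2\delta$ is sufficiently small, there is a probability distribution $P$ with the same support, with $\mathbb E_P[X^2]=1$ and $\chi^2(P)=O(x_0^4\delta^2)$.*

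*Proof:* By (9), the moments of $\widetilde P$ of orders $0,2,4$ are within $O(\delta)$ of $1,1,3$. Set $dP=(\alpha_0+\alpha_1x^2)\,d\widetilde P$. The two linear conditions on the mass and the power then have a solution $\alpha_0=1+O(\delta)$, $\alpha_1=O(\delta)$. Thus $P$ is positive and $|p-\widetilde p|\le Kx_0^2\delta\,\widetilde p$. Since $\int\widetilde p^{\,2}/\phi\le(1+\delta)^2$, the triangle inequality gives the bound. $\square$

**Lemma 9 (Nearly periodic alphabet).** *For large even $\ell$ there is a finitely supported distribution $P^{(\ell)}$ with unit second moment and $\chi^2(P^{(\ell)})=O(\ell^3\theta^{2\ell})$. Put $t=2\beta\sqrt{\ell+1/2}$. As $\ell\to\infty$, uniformly over all distributions $P$ on the support of $P^{(\ell)}$ with $\mathbb E_P[X^2]\le1$,*

$$\widehat P(t)\to-1,\qquad\quad d_K(P)\ge(1-o(1))\,\frac{\sqrt{\pi/2}}{t}.\tag{21}$$

*Proof:* Let $\xi_i$ and $\lambda_i>0$ be the nodes and weights of the $\ell$-point Gauss quadrature for $\Gamma$ [13]. The nodes are the zeros of $h_\ell$, and they satisfy $\xi_i^2\le4\ell$. The rule is exact for polynomials of degree below $2\ell$. By its remainder formula, it never overestimates an even moment. Hence

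$$\sum_i\lambda_ie^{\xi_i^2/2}\le e^2\sum_i\lambda_ie^{(1-1/\ell)\xi_i^2/2}\le e^2\int e^{(1-1/\ell)\xi^2/2}\,d\Gamma=e^2\sqrt\ell.\tag{22}$$

Let $\widetilde P$ put the mass $\lambda_i\phi(\xi_i/\beta)/(\beta\phi(\xi_i))$ at the point $\xi_i/\beta$. Then

$$\beta e_k(\widetilde P)=\sum_i\lambda_i\frac{\psi_k(\xi_i)}{\phi(\xi_i)}-\int\psi_k\,d\xi.$$

This vanishes for $k<2\ell$. For every $k$ it is $O(\sqrt\ell)$, by (6), (22) and $|\int\psi_k|=\sqrt{2\pi}\,|\psi_k(0)|$. By (9), $\chi^2(\widetilde P)=O(\ell\theta^{2\ell})$. Lemma 8 with $x_0=2\sqrt\ell$ now gives $P^{(\ell)}$.

It remains to locate the nodes. Let $\nu=\sqrt{\ell+1/2}$. The even function $f(\xi)=e^{-\xi^2/4}h_\ell(\xi)/h_\ell(0)$ solves $f''+\nu^2f=\xi^2f/4$. Therefore

$$f(\xi)=\cos\nu\xi+\frac1{4\nu}\int_0^\xi\sin\big(\nu(\xi-z)\big)\,z^2f(z)\,dz.$$

On any fixed bounded interval this implies $f(\xi)=\cos\nu\xi+o(1)$, uniformly. So every letter $x=\xi_i/\beta$ in a fixed bounded interval satisfies $\cos(tx/2)=o(1)$, that is, $e^{itx}=-1+o(1)$. Chebyshev's inequality then gives $\widehat P(t)\to-1$.

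In particular, the interval $|x|\le(1-o(1))\pi/t$ contains no letter. On this interval $F_P$ is constant, while $\Phi$ increases by $(1-o(1))2\pi\phi(0)/t$. The distance $d_K(P)$ is at least half of this increase. $\square$

**Lemma 10 (Lattice alphabets).** *Let $\Omega=2\pi/\Delta$ be large. There are finitely supported distributions $P'$, $P''$ on $\Delta\mathbb Z$, each with unit second moment, such that*

$$\chi^2(P')=O\big(\Omega^4e^{-\Omega^2/\tau}\big),\qquad\quad\chi^2(P'')=O\big(e^{-\kappa\Omega^2/100}\big).$$

*Proof:* Let $\Gamma_\Delta$ put the mass $\Delta\phi(x)$ at each $x\in\Delta\mathbb Z$.

*The distribution $P'$.* We have $\phi(x)v(y|x)=\phi(y)v(x|y)$. By Poisson summation, the output of $\Gamma_\Delta$ is therefore

$$\phi(y)\,\Delta\sum_xv(x|y)=\phi(y)\big(1+O(e^{-\Omega^2/(2\tau)})\big),$$

uniformly in $y$. By (6),

$$\int\frac{v^2(y|x)}{\phi(y)}\,dy=\sum_kr^{2k}h_k^2(x)\le\tau e^{x^2/2}.$$

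Deleting the letters with $|x|>2\Omega$ thus changes $\sqrt{\chi^2}$ by at most $K\Delta\sum_{|x|>2\Omega}e^{-x^2/4}=O(e^{-\Omega^2})$. Lemma 8 with $x_0=2\Omega$ gives $P'$.

*The distribution $P''$.* Let $N=\lfloor\Omega^2/100\rfloor$, and let $\widetilde P$ be the restriction of $\Gamma_\Delta$ to $[-\Omega,\Omega]$. Apply Cauchy's estimate on $|s|=\sqrt k$ to the generating function $\sum_kh_k(z)s^k/\sqrt{k!}=e^{zs-s^2/2}$. It gives

$$|h_k(z)|\le e^{k/2+\sqrt k|z|}\le e^{\Omega^2/200+\Omega|z|/10},\qquad k\le N,\ z\in\mathbb C.\tag{23}$$

Take $j,k\le N$ and an integer $l\ne0$. Shift the line of integration to $\operatorname{Im}z=\pm\Omega$. By (23), the Fourier transform of $h_jh_k\phi$ at $l\Omega$ has modulus at most $2e^{(0.73-|l|)\Omega^2}$. Also by (23), the letters with $|x|>\Omega$ contribute $O(e^{-0.29\Omega^2})$ to $\int h_jh_k\,d\Gamma_\Delta$. Poisson summation then gives

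$$\int h_jh_k\,d\widetilde P=\delta_{jk}+O\big(e^{-0.27\Omega^2}\big).$$

Inverting this Gram matrix, we find $f=\sum_{k\le N}\alpha_kh_k$ such that

$$\int h_jf\,d\widetilde P=\delta_{j0}\quad(j\le N),\qquad\quad\sum_k|\alpha_k-\delta_{k0}|=O\big(Ne^{-0.27\Omega^2}\big).$$

By (23), $f=1+o(1)$ on $[-\Omega,\Omega]$. Hence $dP''=f\,d\widetilde P$ is a probability distribution whose first $N$ moments are Gaussian. For $k>N$, (6) gives

$$\Big|\int h_k\,dP''\Big|\le2\int e^{x^2/4}\,d\Gamma_\Delta=O(1).$$

By (9), $\chi^2(P'')=O(r^{2N})$, and the stated bound follows from (4). $\square$
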